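\documentclass[11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\usepackage[margin=2.9cm]{geometry}
\numberwithin{equation}{section}

\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\cB}{\mathcal{B}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[A Cubic Law for Approximate Log-Optimal Portfolios]{A Sharp Cubic Law for Approximating Log-Optimal Portfolios with Finitely Many Jump Sizes in L\'evy-Ornstein-Uhlenbeck Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how well the log-optimal strategy can be approximated when the price is a L\'evy-Ornstein-Uhlenbeck process with constant coefficients and finite variance, and positions per unit of wealth lie in a compact interval. Piccirilli and Vargiolu replace the jumps either by a Brownian motion or by jumps of a single size. We prove that $n$ jump sizes, together with a Brownian term, always secure a fraction $1-Cn^{-3}$ of the optimal growth rate, with $C$ an absolute constant. Compound Poisson examples show that the order $n^{-3}$ cannot be improved, either by another choice of jump sizes or by any class of Markov policies of pseudo-dimension $n$. In contrast, no Markov policy computed from finitely many moments of the jumps can guarantee a positive fraction. Finally, for pure-jump Pareto noise with tail index between $2$ and $7/2$, we find the exact exponent in the root-exponential decay of the smallest loss.
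\end{abstract}

\maketitle

\section{Introduction}

Intraday electricity prices revert to a mean level and display spikes of very different sizes. Ornstein-Uhlenbeck (OU) processes driven by L\'evy noise reproduce both features. In such a model the best position of a trader depends on the whole jump measure, so it is natural to ask how coarse a description of the jumps suffices for trading almost optimally.

The portfolio problem for a logarithmic investor in this market is solved by Piccirilli and Vargiolu \cite{PV}; the general semimartingale theory is in \cite{GK}. The optimal position is the root of an integral equation, and \cite[Section 4]{PV} derives two explicit substitutes by Taylor expansion. The first, the Merton ratio, treats the jumps as Brownian noise of the same variance. The second gives every jump the mean jump size. The error bound for the first requires a third moment, the one for the second requires finite activity, and both have constants which depend on the model. In a numerical test with Pareto jumps the second performs much better.

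In this work we determine how far these approximations can be improved. We call \emph{$n$-point policy} the optimal policy of a surrogate model with at most $n$ jump sizes, in which the Brownian volatility may be changed and the position limits tightened. The two rules of \cite{PV} correspond to $n=0$ and $n=1$. We judge a policy $\phi$ by the growth rate $\Gamma(\phi)$ of expected log-wealth that it earns in the true market, and write $\Gamma^*$ for the optimal rate. Our main result is that, for absolute constants $c,C>0$ and all $n\geq1$,
\begin{equation}\label{main}
\frac{c}{n^{3}}\ \leq\ \sup_{\text{markets}}\ \inf_{\phi\ n\text{-point}}\ \frac{\Gamma^*-\Gamma(\phi)}{\Gamma^*}\ \leq\ \frac{C}{n^{3}}.
\end{equation}
The supremum runs over the models of \cite{PV} with constant coefficients and a compact interval of positions containing $0$ and not reduced to it. The jumps must have finite variance. They may be two-sided, unbounded or of infinite variation, and the position limits may be arbitrarily large or arbitrarily close to the level at which one jump ruins the trader.

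The upper bound combines the two ideas of \cite{PV}: the smallest jumps become Brownian noise, and the others are averaged over the cells of a suitable partition. The lower bound is not tied to this method. It holds for every class of Markov policies of pseudo-dimension $n$, and for every rule which sees the jump measure through $n$ continuous statistics. When the statistics are moments, as for Taylor expansions of any order, the situation is much worse: no positive fraction of $\Gamma^*$ can be guaranteed. The markets in the lower bound depend on $n$, and in a fixed market convergence can be far quicker. For the Pareto model of \cite[Section 5]{PV}, with tail index $2<\alpha<7/2$, the smallest loss is $\exp\{-(4\pi\sqrt{\alpha-1/2}+o(1))\sqrt n\}$.

Several earlier works simplify the jumps in portfolio problems. The Gaussian substitution of small jumps \cite{AR} is analysed for Merton's problem in \cite{BS}, with rates in terms of their variance, and \cite{ABKS} bounds the welfare loss from replacing all jumps by a diffusion. Moment-matching discretizations are applied to portfolio choice in \cite{TT}, and \cite{RSKW} gives worst-case Wasserstein bounds for scenario reduction. Closest to our upper bound is the rational approximation of Markov functions, since the first-order condition involves such a function. There, \cite{BBL} proves a sharp geometric rate which is uniform over all measures on a given interval. Its ratio tends to $1$ as the support approaches the interval of approximation, so it gives no bound uniform over our markets. To our knowledge, neither inequality in \eqref{main} was known.

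We borrow several tools. Replacing a measure by conditional means on cells is classical in stochastic programming \cite{HZB}. Lower bounds through pseudo-dimension and through the Borsuk-Ulam theorem come from the theory of nonlinear widths \cite{MR,DHM}. That equal moments can hide incompatible decisions is shown in \cite{CRZ} for other problems, such as posted pricing. The Pareto result adapts the methods developed for rational approximation of $x^\alpha$ by Newman \cite{New}, Ganelius (see \cite{TOS}), Vyacheslavov \cite{Vya} and Andersson \cite{And}. Its exponent is the one those methods give in $L^2$, and our contribution there is the transfer to the portfolio problem.

Section 2 fixes the model. Section 3 constructs the approximation and states the upper bound. Section 4 contains the lower bounds and Section 5 the Pareto example. Auxiliary lemmas are in Appendix A and the longer proofs in Appendix B.

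\section{The Portfolio Problem and its Growth Rate}

Let $W$ be a Brownian motion and $\overline N$ an independent compensated Poisson random measure with L\'evy measure $\nu$. The price solves
\begin{equation}
dS(t)=(b-\lambda S(t))\,dt+\sigma\,dW(t)+\int_\bR y\,\overline N(dy,dt).
\end{equation}

\begin{definition}[Markets and policies]
A \emph{market} is a tuple $(b,\lambda,\sigma,\nu,\Pi)$ with $b\in\bR$, $\lambda>0$ and $0<\sigma^2+\int y^2\,\nu(dy)<\infty$, where $\Pi$ is a compact interval containing $0$ such that
$$
\inf\{1+py:\ p\in\Pi,\ y\in\operatorname{supp}\nu\}>0 .
$$
A \emph{policy} is a Borel map $\phi:\bR\to\Pi$.
\end{definition}

For $p\in\Pi$ and $z\in\bR$ we set
$$
\ell(u)=u-\log(1+u),\qquad \Lambda(p)=\frac12\sigma^2p^2+\int_\bR\ell(py)\,\nu(dy),\qquad f(p;z)=zp-\Lambda(p).
$$
Suppose that a trader with wealth $X$ holds $p(t)X(t-)$ units of the asset, with $p(t)$ predictable and $\Pi$-valued. By It\^o's formula,
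\begin{equation}\label{wealth}
\bE[\log X(T)]=\log X(0)+\bE\int_0^Tf\bigl(p(t);b-\lambda S(t)\bigr)\,dt .
\end{equation}
The function $f(\cdot\,;z)$ is strictly concave. We denote by $p^*(z)$ its maximizer on $\Pi$ and by $f^*(z)\geq0$ its maximum, so that the optimal policy is $s\mapsto p^*(b-\lambda s)$. At interior points, $p^*(z)$ solves the integral equation of \cite{PV},
\begin{equation}\label{foc}
z=\Lambda'(p)=\sigma^2p+\int_\bR\frac{py^2}{1+py}\,\nu(dy).
\end{equation}

\begin{definition}[Growth rate]
Let $S_\infty$ have the stationary law of $S$ and let $Z=b-\lambda S_\infty$. The growth rate of a policy and the optimal growth rate are
$$
\Gamma(\phi)=\bE[f(\phi(S_\infty);Z)],\qquad\Gamma^*=\bE[f^*(Z)].
$$
\end{definition}

If the price starts in its stationary law and $p(t)=\phi(S(t-))$, the gain in \eqref{wealth} is exactly $T\,\Gamma(\phi)$. For a continuous policy and any fixed initial price it is $T\,\Gamma(\phi)+o(T)$, because $S(t)$ converges in law with bounded second moments. By Lemma \ref{size}, $\Gamma^*>0$ unless $\Pi=\{0\}$.

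\begin{definition}[$n$-point policies]
An \emph{$n$-point policy} is the optimal policy $s\mapsto\wt p(b-\lambda s)$ of a surrogate market $(b,\lambda,\wt\sigma,\wt\nu,\wt\Pi)$, where $\wt\Pi\subset\Pi$ and $\wt\nu$ is supported on at most $n$ points. We write $\wt\Lambda$ for the function $\Lambda$ of the surrogate.
\end{definition}

For such a policy, \eqref{foc} becomes a polynomial equation of degree at most $n+1$. Up to truncation to $\Pi$, the Merton ratio of \cite{PV} is given by $\wt\nu=0$ and $\wt\sigma^2=\sigma^2+\int y^2\nu(dy)$. Their second approximation keeps $\sigma$ and moves all the mass of $\nu$ to its mean.

We measure the amount of noise felt at a position $q$ by
$$
K(q)=\sigma^2q^2+\int_\bR(1\wedge q^2y^2)\,\nu(dy),\qquad H(q)=\int_0^{|q|}K(v)\,\frac{dv}v,\qquad\overline H=\max_\Pi H .
$$
On $[0,\infty)$ the function $H$ increases continuously from $0$ to $\infty$. Except in the proof of Theorem \ref{pareto}, the letters $c$ and $C$ denote positive absolute constants, which may change from line to line. We have not tried to optimize them.

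\section{Estimating the Optimal Strategy with $n$ Jump Sizes}

\subsection{Construction and intuition}\label{construction}
The following heuristic explains the exponent. Let positive jumps be spread evenly over $m$ orders of magnitude. Between two jumps the price crosses one order of magnitude in a time of order $1/\lambda$. It therefore visits all $m$ scales only if the total jump intensity is at most of order $\lambda/m$. Misplacing the jumps of one scale changes the position by a relative amount $1/m$, which costs about $(\lambda/m)\cdot m^{-2}$ in growth. Such mistakes cannot be avoided when $m$ is a large multiple of $n$.

We now define the surrogate. Fix a reference growth rate $\beta>0$ and an integer $k\geq2$, and put $\eps=k^{-6}$. Define $Q>0$ by $H(Q)=k\beta$, and let $j_*$ be the least integer with $2^{-j_*-1}Q\leq\eps$. For integers $j\leq j_*$ we introduce the \emph{shell} $A_j$, its tail mass $N_j$ and its \emph{level} $w_j$:
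$$
A_j=\{2^{-j-1}<|y|\leq2^{-j}\},\qquad N_j=\frac{\nu(|y|>2^{-j-1})}\beta,\qquad w_j=1+\Bigl\lfloor\sum_{i\leq j}(N_i\wedge1)\Bigr\rfloor .
$$
The series converges because $\nu$ has a second moment. A shell is \emph{heavy} if $N_j>1$ and \emph{light} otherwise. For a light shell of level $l$ we set
$$
\eps_l=l^3\eps,\qquad d_j=\bigl\lfloor\sqrt{N_j}/\eps_l\bigr\rfloor-\bigl\lfloor\sqrt{N_{j-1}}/\eps_l\bigr\rfloor .
$$
On each side of the origin, we partition the union of the shells into intervals, called \emph{cells}, as follows.
\begin{enumerate}
\item A heavy shell is cut into $k^3$ equal parts.
\item A light shell with $d_j\geq1$ is cut into $\lceil\sqrt{d_j}\,\rceil$ equal parts.
\item Each maximal \emph{run} of consecutive light shells of one level with $d_j=0$ is merged into one cell.
\item For each nonzero endpoint $a$ of $\Pi$ we make further cuts, described in the variable $u=1+ay$. With $j_0=\lceil\log_2\eps^{-2}\rceil$, the cuts are the endpoints of the $k^3$ equal parts of each of the intervals $[0,2^{-j_0}]$ and $[2^{-i},2^{1-i}]$, $1\leq i\leq j_0$.
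\end{enumerate}
The last rule resolves the jumps which almost ruin the trader. We discard cells of zero mass and let $y_B$ be the mean of $\nu$ on the cell $B$. The surrogate is
\begin{equation}\label{surrogate}
\begin{gathered}
\wt\nu=\sum_B\nu(B)\,\delta_{y_B},\qquad\wt\sigma^2=\sigma^2+(1-\eps)\int_{|y|\leq2^{-j_*-1}}y^2\,\nu(dy),\\
\wt\Pi=(1-\eps^2)\Pi\cap[-Q,Q].
\end{gathered}
\end{equation}

\subsection{Error bounds}
The basic estimate holds at every price.

\begin{prop}\label{pointwise}
For every market, $\beta>0$ and $n\geq1$, there is an $n$-point policy such that, for all $z\in\bR$,
$$
f^*(z)-f(\wt p(z);z)\leq\frac C{n^3}\,\bigl(\beta+f^*(z)\bigr)\Bigl(1+\frac{f^*(z)\wedge\overline H}\beta\Bigr)^{12}.
$$
When $n$ exceeds an absolute constant, it is given by \eqref{surrogate} with $k$ of order $n^{1/4}$.
\end{prop}
\begin{proof}
See Appendix B.
\end{proof}

\begin{theorem}[Upper bound]\label{upper}
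For every market and every $n\geq1$ there is an $n$-point policy $\phi$ with
$$
\Gamma(\phi)\geq(1-Cn^{-3})\,\Gamma^* .
$$
Moreover, if $S(0)=b/\lambda$, then for every horizon $T$ the expected log-utility of $\phi$ is within $C\lambda Tn^{-3}$ of the optimum.
\end{theorem}
\begin{proof}
We may assume $\Pi\neq\{0\}$. Apply Proposition \ref{pointwise} with $\beta=\lambda\wedge\overline H$ and take expectations. If $\beta=\overline H$, we get $\Gamma^*-\Gamma(\phi)\leq Cn^{-3}(\beta+\Gamma^*)$. If $\beta=\lambda$, Lemma \ref{tail} gives
$$
\Gamma^*-\Gamma(\phi)\leq Cn^{-3}\lambda\,\bE\bigl[(1+f^*(Z)/\lambda)^{13}\bigr]\leq Cn^{-3}\beta .
$$
Since $\beta\leq C\Gamma^*$ by Lemma \ref{size}, the first claim follows. In both cases the pointwise loss is at most $Cn^{-3}\lambda(1+f^*(z)/\lambda)^{13}$. The second claim then follows from \eqref{wealth} and Lemma \ref{tail}.
\end{proof}

\section{Lower Bounds for General Approximation Rules}

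\subsection{Optimality of the cubic rate}
A class of real functions has \emph{pseudo-dimension} at most $n$ if there are no pairs $(s_i,t_i)$, $1\leq i\leq n+1$, for which the vectors $(\mathbf 1_{\{\phi(s_i)>t_i\}})_i$, with $\phi$ in the class, fill $\{0,1\}^{n+1}$. A \emph{continuous statistic} is a real function of a finitely supported L\'evy measure which is continuous in the weights when the locations are fixed. Any integral $\int g\,d\nu$ is an example.

\begin{theorem}[Lower bound]\label{lower}
Let $n\geq1$ and $\lambda>0$. Say that a policy is \emph{deficient} in a market if $\Gamma(\phi)\leq(1-cn^{-3})\,\Gamma^*$. For a suitable absolute constant $c>0$ the following hold.
\begin{enumerate}
\item There is a market in which every $n$-point policy is deficient.
\item For every class of Borel functions of pseudo-dimension at most $n$, there is a market in which every member of the class, truncated to $\Pi$, is deficient.
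\item For any $n$ continuous statistics, there are two markets which share $b,\lambda,\sigma,\Pi$ and the values of the statistics, such that every policy is deficient in at least one of them.
\end{enumerate}
All these markets have mean-reversion rate $\lambda$, no Brownian part, finitely many positive jump sizes and $\Gamma^*>0$.
\end{theorem}

Theorems \ref{upper} and \ref{lower}(1) give \eqref{main}. One family of markets serves for all three parts. Put
$$
d=2n+3,\qquad m=64d,\qquad R=72,\qquad\eta=\frac\lambda{20m^2},\qquad\sigma=0,\qquad\Pi=[0,2R^{2m}],
$$
and for $\omega\in[0,1]^m$ let
$$
\nu_\omega=\eta\sum_{j=1}^m\bigl(\omega_j\,\delta_{R^{1-2j}}+(1-\omega_j)\,\delta_{R^{-1-2j}}\bigr),\qquad b_\omega=\int y\,\nu_\omega(dy).
$$
For $1\leq j\leq m$ and $\tau\in[1,2]$ we define a test price and a test position,
$$
s_j(\tau)=\frac{\tau\eta\,(j-\frac12)}{\lambda R^{2j}},\qquad t_j(\tau)=\frac{R^{2j}}\tau .
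$$
A policy $\phi$ \emph{errs} at $(j,\tau)$ if $\omega_j\in\{0,1\}$ and $\mathbf 1_{\{\phi(s_j(\tau))>t_j(\tau)\}}\neq\omega_j$. Let $E_\omega(\phi,\tau)$ be the number of such indices $j$.

\begin{prop}\label{errors}
In the market indexed by $\omega$, every policy satisfies
$$
\Gamma^*-\Gamma(\phi)\geq\frac{c\lambda}{m^5}\int_1^2E_\omega(\phi,\tau)^2\,\frac{d\tau}\tau .
$$
\end{prop}
\begin{proof}
Fix $j$ and $\tau$, and write $s=s_j(\tau)$, $t=t_j(\tau)$ and $F(p)=f(p;b_\omega-\lambda s)$. Then
$$
pF'(p)=\int\frac{py}{1+py}\,\nu_\omega(dy)-\lambda sp .
$$
Let $|p/t-1|\leq1/(8m)$, so that $p\in\Pi$ and $R^{2j}/4\leq p\leq4R^{2j}$. The jumps larger than $R^{-2j}$ have mass $\eta(j-1+\omega_j)$. On them the integrand lies between $1-1/(py)$ and $1$, and on the other jumps it lies between $0$ and $py$. The two resulting errors have opposite signs, and each is at most
$$
\eta\Bigl(\frac4R+\sum_{i\geq1}4R^{1-2i}\Bigr)\leq\frac{9\eta}R=\frac\eta8 .
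$$
Also $|\lambda sp-\eta(j-\frac12)|\leq\eta/8$. Hence $|pF'(p)-\eta(\omega_j-\frac12)|\leq\eta/4$.

Suppose that $\phi$ errs at $(j,\tau)$. If $\omega_j=1$, then $pF'(p)\geq\eta/4$ on the range above and $\phi(s)\leq t$. If $\omega_j=0$, then $pF'(p)\leq-\eta/4$ there and $\phi(s)>t$. In both cases concavity gives $F(\phi(s))\leq F(t)$, and so
\begin{equation}\label{cost}
\max_\Pi F-F(\phi(s))\geq\frac\eta4\log\Bigl(1+\frac1{8m}\Bigr)\geq\frac\eta{36m}.
\end{equation}

Next we bound the stationary density $\rho$ with Lemma \ref{density}. The function $\kappa$ of that lemma is at most $1/(20m)$ and vanishes on $[1,\infty)$. Moreover $\log(1/s)\leq2m\log R+\log(40m^2)\leq10m$. Thus $\bP(S_\infty<s)\geq(1-\frac1{20m})e^{-1/2}\geq\frac12$. Since $s\leq R^{-2j}/(10m)<R^{-1-2j}$, we have $\kappa(s)\geq\eta j/\lambda$. Therefore
\begin{equation}\label{weight}
s\rho(s)\geq\frac j{40m^2}.
\end{equation}
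The intervals $s_j([1,2])$ are disjoint, and $E$ distinct positive integers have sum at least $E^2/2$. The claim follows by integrating \eqref{cost} against \eqref{weight}, with $ds/s=d\tau/\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
By Lemma \ref{tail}, $\Gamma^*\leq2\lambda$, so it suffices to exhibit a loss of $c\lambda m^{-3}$. We use two standard facts \cite[Chapter 13]{DGL}. A class of sets of VC dimension at most $d$ has at most $(em/d)^d$ traces on $m\geq d$ points. The sets $\{g>0\}$, with $g$ in a $d$-dimensional vector space of functions, form such a class.

Fix $\tau$ and consider the patterns $(\mathbf 1_{\{\phi(s_j(\tau))>t_j(\tau)\}})_{j\leq m}$. In case (2) they are unaffected by truncation, and there are at most $(em/d)^d$ of them. In case (1), let $\wt\Pi=[0,a]$. For $t>0$, we have $\phi(s)>t$ if and only if $t<a$ and $b_\omega-\lambda s-\wt\Lambda'(t)>0$. Multiply the last inequality by the product of the positive numbers $1+ty$ over the atoms $y$ of $\wt\nu$. It becomes $P_0(t)+sP_1(t)>0$, with polynomials of degrees at most $n+1$ and $n$. These functions form a space of dimension $d$. So the $n$-point policies of all our markets together produce at most $(m+1)(em/d)^d$ patterns.

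Let $\omega$ be uniform on $\{0,1\}^m$. By Hoeffding's inequality, the probability that $\omega$ is within Hamming distance $m/4$ of some pattern is at most
$$
(m+1)(em/d)^de^{-m/8}=(64d+1)(64e^{-7})^d<\tfrac12,
$$
since $d\geq5$. However a policy $\phi_\omega$ of the given kind is chosen for each $\omega$, the average of $E_\omega(\phi_\omega,\tau)^2$ is therefore at least $m^2/32$ for every $\tau$. By Proposition \ref{errors} the average loss is at least $c\lambda m^{-3}$. This proves (1) and (2).

For (3), let $\mathcal X$ be the set of $\xi\in[-1,1]^m$ with at most $n+1$ coordinates in $(-1,1)$. It is the $(n+1)$-skeleton of the cube, hence $n$-connected, and it is symmetric. So there is a continuous odd map from the sphere $\mathbb S^{n+1}$ to $\mathcal X$ \cite[Proposition 5.3.2]{Mat}. Let $\Sigma(\omega)\in\bR^{n+1}$ consist of $b_\omega$ and the $n$ statistics of $\nu_\omega$, and set $\omega^\pm_j=(1\pm\xi_j)/2$. The map $\xi\mapsto\Sigma(\omega^+)-\Sigma(\omega^-)$ is continuous and odd. By the Borsuk-Ulam theorem it vanishes at some $\xi\in\mathcal X$. Whenever $|\xi_j|=1$, a policy errs at $(j,\tau)$ in one of the two markets. Thus $E_{\omega^+}(\phi,\tau)+E_{\omega^-}(\phi,\tau)\geq m/2$ for all $\tau$, and Proposition \ref{errors} concludes the proof.
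\end{proof}

\subsection{Taylor expansions and moments}
Expanding the integrand of \eqref{foc} to a fixed order in $y$, around zero or around the mean jump, gives an equation which involves $\nu$ only through finitely many moments. Policies obtained in this way admit no uniform guarantee, however the root is selected.

\begin{theorem}\label{moments}
Let $n\geq0$ and $\delta>0$. There are two markets with the same $b,\lambda,\Pi$ and with $\sigma=0$, whose L\'evy measures are finite, live on $(0,\infty)$, have all moments finite and satisfy
$$
\int y^i\,\nu_1(dy)=\int y^i\,\nu_2(dy),\qquad0\leq i\leq n,
$$
such that $\Gamma_2^*>0$ and every policy with $\Gamma_1(\phi)\geq0$ has $\Gamma_2(\phi)\leq\delta\,\Gamma_2^*$.
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

\begin{remark}
The results of this section concern policies which depend on the current price, as the approximations in \cite{PV} do. They say nothing about strategies which estimate $\nu$ from the observed path.
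\end{remark}

\section{The Pareto Example}

The numerical test in \cite[Section 5]{PV} uses a market of the form
\begin{equation}\label{par}
\sigma=0,\qquad\nu(dy)=c_0\,y^{-\alpha-1}\mathbf 1_{\{y\geq y_0\}}\,dy,\qquad\Pi=[0,\bar p],
\end{equation}
with $c_0,y_0,\bar p>0$ and $\alpha=2.5406$. The third moment is infinite, so the Taylor expansions cannot be continued beyond the second order in $y$. Well-placed jump sizes nevertheless converge faster than any power of $n$, although not geometrically.

\begin{theorem}\label{pareto}
Fix a market of the form \eqref{par} with $2<\alpha<7/2$. Let $\Delta_n$ be the infimum of $\Gamma^*-\Gamma(\phi)$ over all $n$-point policies. Then
$$
\lim_{n\to\infty}\frac{\log\Delta_n}{\sqrt n}=-4\pi\sqrt{\alpha-\tfrac12}\,.
$$
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

The limit depends only on the tail index. For the value used in \cite{PV} it is approximately $-17.95$.

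\appendix

\section{}

We first record the convexity estimates behind Proposition \ref{pointwise}. For $p\in\Pi$ let
$$
M(p)=\sigma^2p^2+\int_\bR\frac{1\wedge p^2y^2}{1\wedge(1+py)}\,\nu(dy),\qquad I(p)=p\Lambda'(p)-\Lambda(p).
$$

\begin{lemma}\label{convex}
For $p\in\Pi$ and $r\in[0,1]$,
\begin{equation}\label{bregman}
\Lambda((1-r)p)-\Lambda(p)+rp\Lambda'(p)\geq r^2M(p)/8 .
\end{equation}
Furthermore, $K\leq M\leq8I$ and $H\leq4I$ on $\Pi$, and $I(p^*(z))\leq f^*(z)$ for all $z$.
\end{lemma}
\begin{proof}
The left side of \eqref{bregman} equals $\frac12\sigma^2r^2p^2+\int\ell\bigl(-\frac{ru}{1+u}\bigr)\nu(dy)$, where $u=py$. For $u\geq0$, the bound $\ell(-x)\geq x^2/2$ shows that the integrand is at least $r^2(1\wedge u^2)/8$. For $u<0$, the bound $\ell(x)\geq x^2/(2+2x)$, $x\geq0$, shows that it is at least $r^2u^2/(2+2u)$. This proves \eqref{bregman}, and $r=1$ gives $M\leq8I$. Clearly $K\leq M$. Next, $I(p)=\int_0^pv\Lambda''(v)\,dv$ and $v^2\Lambda''(v)\geq K(v)/4$, whence $H\leq4I$. Finally, $p^*(z-\Lambda'(p^*))\geq0$ by optimality, and this is the last claim.
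\end{proof}

The exponent in the upper bound comes from the next inequality.

\begin{lemma}\label{count}
Let $(D_j)$ be a nondecreasing sequence of nonnegative integers and $d_j=D_j-D_{j-1}$. If $\sum_{j\in\mathcal J}D_j^2\leq r^3$ for an interval of indices $\mathcal J$ and some $r>0$, then $\sum_{j\in\mathcal J}\sqrt{d_j}\leq3r$.
\end{lemma}
\begin{proof}
The indices with $D_j\leq r$ contribute at most $\sum d_j\leq r$. Over the other indices $\sum d_j/D_j^2\leq2/r$, since the first term is at most $1/r$ and each later one is at most $1/D_{j-1}-1/D_j$. By the Cauchy-Schwarz inequality they contribute at most $(2/r)^{1/2}r^{3/2}$.
\end{proof}

The remaining lemmas concern the law of the price.

\begin{lemma}\label{tail}
For $r>0$ we have $\bP(f^*(Z)\geq\lambda r)\leq2e^{-r}$. In particular $\Gamma^*\leq2\lambda$. The same tail bound holds for $b-\lambda S(t)$ in place of $Z$ if $S(0)=b/\lambda$.
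\end{lemma}
\begin{proof}
Let $p\in\Pi$ and $p_v=pe^{-\lambda v}$. Since $e^{-u}-1+u\leq u^2/(1+u)$ for $u>-1$,
$$
\log\bE\,e^{pZ/\lambda}=\int_0^\infty\Bigl(\frac{\sigma^2p_v^2}2+\int(e^{-p_vy}-1+p_vy)\,\nu(dy)\Bigr)dv\leq\int_0^\infty p_v\Lambda'(p_v)\,dv=\frac{\Lambda(p)}\lambda .
$$
For $b-\lambda S(t)$ the same nonnegative integrand is integrated over $[0,t]$ only. Hence $\bE\,e^{f(p;Z)/\lambda}\leq1$. The set $\{z\geq0:f^*(z)\geq\lambda r\}$ is empty or a half-line $[z_r,\infty)$. On this half-line $f(p^*(z_r);z)\geq\lambda r$, because $p^*(z_r)\geq0$. By Markov's inequality it has probability at most $e^{-r}$. The case $z\leq0$ is symmetric.
\end{proof}

\begin{lemma}\label{size}
In every market, $\Gamma^*\geq c\,(\lambda\wedge\overline H)$.
\end{lemma}
\begin{proof}
We use a functionally generated policy, in the sense of \cite{Fer}. Assume $\overline H>0$ and choose $p\in\Pi$ with $H(p)=(c_1\lambda)\wedge\overline H$, where $c_1\leq1$ is an absolute constant fixed below. Replacing the price by $p(S-b/\lambda)$ and rescaling time, we may suppose that $p=\lambda=1$ and $b=0$. Then $[0,1]\subset\Pi$, all jumps exceed $-1$, and
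$$
h:=H(1)=\frac{\sigma^2}2+\int\chi\,d\nu\leq c_1,\qquad\chi(y)=\frac{1\wedge y^2}2+\log^+|y| .
$$
We must show that $\Gamma^*\geq ch$.

The variable $S_\infty$ is infinitely divisible. Its Gaussian variance $\sigma^2/2$ and its L\'evy measure $\nu_\infty$ satisfy $\sigma^2/2+\int(1\wedge y^2)\,d\nu_\infty=\int_0^\infty K(e^{-t})\,dt=h$. Separating the jumps of modulus above $1$ and applying Chebyshev's inequality to the rest, we find $s_0$ with $\bP(|S_\infty-s_0|>1)\leq h$.

Fix once and for all a smooth function $v_0:\bR\to[2,3]$ such that $v_0'$ has compact support, $0\leq v_0'\leq1$, $v_0''\leq0$ on $[-2,\infty)$ and $v_0''<0$ on $[-2,2]$. Let $v=v_0(\cdot-s_0)$ and $\phi=v'/v$, which is a policy. If $\mathcal A$ is the generator of $S$, then
$$
g(s):=f(\phi(s);-s)-\mathcal A\log v(s)=-\frac{\sigma^2v''(s)}{2v(s)}+\int\log\frac{v(s)+yv'(s)}{v(s+y)}\,\nu(dy).
$$
For $y>-1$ the ratio is at least $1/3$ and differs from $1$ by at most $Cy^2$. So the integrand is at least $-C\chi(y)$, and $g\geq-Ch$ everywhere. If $|s-s_0|\leq1$, concavity gives $v(s)+yv'(s)-v(s+y)\geq c(y^2\wedge|y|)$ for $y>-1$. The integrand is then at least $c\chi(y)$, and $g(s)\geq ch$. By stationarity $\bE[\mathcal A\log v(S_\infty)]=0$. Therefore $\Gamma^*\geq\bE[g(S_\infty)]\geq ch(1-h)-Ch^2$, which proves the claim if $c_1$ is small enough.
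\end{proof}

\begin{lemma}\label{density}
Let $\sigma=0$, let $\nu$ be a finite measure on $(0,\infty)$ and let $b=\int y\,\nu(dy)$. Put $\kappa(x)=\nu((x,\infty))/\lambda$. Then $S_\infty$ has a density $\rho$ on $(0,\infty)$, and for all $s,a>0$
$$
\kappa(s)\,\bP(S_\infty<s)\leq s\rho(s)\leq\kappa(0),\qquad\bP(S_\infty<s)\geq\Bigl(1-\frac{a\kappa(0)}s\Bigr)\exp\Bigl(-\int_a^\infty\frac{\kappa(x)}x\,dx\Bigr).
$$
\end{lemma}
\begin{proof}
The variable $S_\infty$ is the sum of the points of a Poisson process on $(0,\infty)$ with intensity $\kappa(x)\,dx/x$. The Mecke formula gives $\bE[S_\infty g(S_\infty)]=\int_0^\infty\bE[g(S_\infty+x)]\kappa(x)\,dx$ for $g\geq0$. This is Steutel's equation $s\rho(s)=\bE[\kappa(s-S_\infty);S_\infty<s]$, and the first claim follows because $\kappa$ is nonincreasing. For the second, require that there is no point above $a$, and apply Markov's inequality to the sum of the other points, whose mean is at most $a\kappa(0)$.
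\end{proof}

\section{}

\subsection*{Proof of Proposition \ref{pointwise}}
Dividing $\sigma^2$, $\nu$ and $z$ by $\beta$ divides $f$, $K$ and $H$ by $\beta$ and leaves the maximizers unchanged. So we assume $\beta=1$. We show that, for $k$ larger than an absolute constant, the surrogate \eqref{surrogate} has at most $Ck^4$ atoms and satisfies
\begin{equation}\label{goal}
f^*(z)-f(\wt p(z);z)\leq C\eps^2(1+f^*(z))(1+Y)^{12},\qquad Y=f^*(z)\wedge\overline H .
\end{equation}
Since $\eps^2=(k^4)^{-3}$, this proves the statement for large $n$. For bounded $n$ we take $\wt\Pi=\{0\}$, whose loss is $f^*(z)$.

\medskip\noindent\emph{Step 1: the number of cells.}
Let $q>0$ and $i=\lfloor\log_2q\rfloor$. For all $j\leq j_*$,
\begin{equation}\label{levels}
w_j\leq1+24H(q)+(j-i)^+,\qquad N_j\leq4^{1+(j-i)^+}K(q).
\end{equation}
Indeed, $K(v)\geq N_j(1\wedge v^24^{-j-1})$. With $v=q$ this is the second inequality. It also shows that $K\geq N_j/16$ on $[2^{j-1},2^j]$. Hence the $N_j$ with $j\leq i$ have sum at most $16H(q)/\log2$, which gives the first.

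For $q=Q$ we have $H(Q)=k$ and $j_*-i\leq1+6\log_2k$. So there are at most $Ck$ levels. Each heavy shell raises the level by one, and so rule (1) creates at most $Ck^4$ cells.

The light shells of level $l$ form an interval of indices, over which $\sum N_j\leq2$. Lemma \ref{count} with $D_j=\lfloor\sqrt{N_j}/\eps_l\rfloor$ gives
$$
\sum\sqrt{d_j}\leq3(2\eps_l^{-2})^{1/3}\leq4k^4l^{-2}.
$$
Within a level, the number of runs exceeds the number of shells with $d_j\geq1$ by at most one. Summing over the levels, rules (2) and (3) create at most $Ck^4$ cells. Rule (4) adds at most $Ck^3\log k$.

\medskip\noindent\emph{Step 2: the error in the first-order condition.}
For $p\in\wt\Pi$ put $e(p)=p(\Lambda'(p)-\wt\Lambda'(p))$ and $\Theta=(1+H(p))^3$. We claim that
\begin{equation}\label{err}
0\leq e(p)\leq C\bigl(\eps M(p)+\eps\Theta\sqrt{M(p)}+\eps^2\Theta^2\bigr).
\end{equation}
Let $p\neq0$, $q=|p|$ and $i=\lfloor\log_2q\rfloor$. The jumps with $|y|\leq2^{-j_*-1}$ satisfy $|py|\leq\eps$. Their contribution to $e(p)$ is the integral of $p^2y^2\bigl(\frac1{1+py}-1+\eps\bigr)$, which lies in $[0,3\eps K(q)]$. Since $\frac{u^2}{1+u}=u-1+\frac1{1+u}$, a cell $B$ contributes
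\begin{equation}\label{cell}
\begin{split}
e_B&=\int_B\Bigl(\frac{p^2y^2}{1+py}-\frac{p^2y_B^2}{1+py_B}\Bigr)\nu(dy)=\int_B\Bigl(\frac1{1+py}-\frac1{1+py_B}\Bigr)\nu(dy)\\
&=\int_B\frac{p^2(y-y_B)^2}{(1+py_B)^2(1+py)}\,\nu(dy)\geq0 .
\end{split}
\end{equation}

Suppose first that $B$ contains a point with $py<-1/2$. Let $a$ be the endpoint of $\Pi$ with the sign of $p$, and let $u=1+ay$, which lies in $[0,1]$ on $B$. As $0<p/a\leq1-\eps^2$, we have $1+py\geq\max(\eps^2,u)$. By rule (4), the length of $B$ satisfies $q|B|\leq k^{-3}(1+py)$ for all $y\in B$. In particular $|py|\geq1/4$ on $B$. The last form of \eqref{cell} gives
$$
e_B\leq\eps\int_B\frac{\nu(dy)}{1+py}\leq16\eps\int_B\frac{p^2y^2}{1+py}\,\nu(dy).
$$
These cells contribute at most $16\eps M(p)$ in total.

From now on we consider only the other cells, on which $1+py\geq(1+q|y|)/3$. Put $x_j=q2^{-j-1}$ and $\gamma_j=\min(4^{i-j},2^{j-i})$. If the shell $A_j$ was cut into $h$ equal parts on each side, its cells contribute at most
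$$
\frac{27\,\nu(A_j)}{h^2}\,\frac{x_j^2}{(1+x_j)^3}.
$$
The last fraction is at most $1\wedge q^2y^2$ for $y\in A_j$, and it is also at most $2\gamma_j$. By the first bound, the heavy shells contribute at most $27\eps K(q)$. A light shell of level $l$ with $d_j\geq1$ has
$$
\nu(A_j)\leq2\sqrt{N_j}\bigl(\sqrt{N_j}-\sqrt{N_{j-1}}\bigr)\leq4d_j\eps_l\sqrt{N_j}.
$$
Since $h^2\geq d_j$, it contributes at most $216\,\eps_l\sqrt{N_j}\,\gamma_j$.

Consider a run of level $l$, and let $j$ be its index nearest to $i$. For $j'$ in the run, all the numbers $\sqrt{N_{j'}}$ and $\sqrt{N_{j'-1}}$ lie in one interval of length $\eps_l$. So the run has mass at most $\eps_l(2\sqrt{N_j}+\eps_l)$. By the first two forms of \eqref{cell}, each of its cells satisfies
$$
e_B\leq3\nu(B)\min\Bigl\{\sup_Bq^2y^2,\ \sup_B\frac1{1+q|y|}\Bigr\}\leq12\,\nu(B)\,\gamma_j .
$$
Here we used that $q|y|\leq2^{i-j+1}$ on the run if $j>i$, and $q|y|\geq2^{i-j-1}$ if $j<i$.

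Different runs and subdivided shells are attached to different indices $j$. Hence all light shells together contribute at most
$$
C\sum_{j\leq j_*}\bigl(\eps w_j^3\sqrt{N_j}+\eps^2w_j^6\bigr)\gamma_j .
$$
By \eqref{levels}, $w_j^3\leq C\Theta(1+|j-i|)^3$ and $\sqrt{N_j}\,\gamma_j\leq2^{1-|j-i|}\sqrt{K(q)}$. Also $\gamma_j\leq2^{-|j-i|}$. Summing and using $K\leq M$ proves \eqref{err}.

\medskip\noindent\emph{Step 3: the loss within $\wt\Pi$.}
Fix $z$ and let $p=\wt p(z)$. By optimality in the surrogate, $p\wt\Lambda'(p)\leq pz$, and so
\begin{equation}\label{slope}
p(\Lambda'(p)-z)\leq e(p).
\end{equation}
The maximizer of $f(\cdot\,;z)$ on $\wt\Pi$ lies between $0$ and $p$. To see this, let $z\geq0$, the other case being symmetric. Both maximizers are then nonnegative, and every $p'>p$ in $\wt\Pi$ has $z\leq\wt\Lambda'(p')\leq\Lambda'(p')$, because $e(p')\geq0$. Now \eqref{bregman}, \eqref{slope} and \eqref{err} give
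\begin{equation}\label{inner}
\max_{\wt\Pi}f(\cdot\,;z)-f(p;z)\leq\max_{0\leq r\leq1}\Bigl(re(p)-\frac{r^2M(p)}8\Bigr)\leq C\eps^2\bigl(M(p)+\Theta^2\bigr).
\end{equation}
It remains to bound $M(p)$ and $\Theta$. Since $H(p)\leq k$, we have $\eps\Theta\leq1$. For $k$ large, \eqref{err} and Lemma \ref{convex} then yield $e(p)\leq M(p)/16+C\leq I(p)/2+C$. By \eqref{slope}, $I(p)\leq f^*(z)+e(p)$. Hence $I(p)\leq2f^*(z)+C$. Using Lemma \ref{convex} and $H(p)\leq\overline H$, we get $M(p)\leq C(1+f^*(z))$ and $\Theta\leq C(1+Y)^3$. So \eqref{inner} is bounded by the right side of \eqref{goal}.

\medskip\noindent\emph{Step 4: the loss from tightening the limits.}
If $|p^*(z)|\leq Q$, then $(1-\eps^2)p^*(z)\in\wt\Pi$. By concavity, $f^*(z)-\max_{\wt\Pi}f(\cdot\,;z)\leq\eps^2f^*(z)$. Otherwise $k<H(p^*(z))\leq4Y$ by Lemma \ref{convex}. As $0\in\wt\Pi$, the same difference is at most $f^*(z)\leq\eps^2f^*(z)(4Y)^{12}$. This completes the proof of \eqref{goal}. \qed

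\subsection*{Proof of Theorem \ref{moments}}
Let $0<\eps\leq1/4$, $b=0$, $\lambda=1$ and $\Pi=[0,1/\eps]$. On $(0,\infty)$ we take
$$
\nu_1=e^{-y}\,dy+\frac{\delta_\eps}{8\eps^2}+\mu_1,\qquad\nu_2=\eps^{-1}e^{-y/\eps}\,dy+\mu_2,
$$
where $\mu_1,\mu_2$ are finitely supported positive measures which equalize the moments of orders $0,\dots,n$.

They can be chosen with $\int(y\wedge y^2)\,d\mu_i\leq\theta$, for any $\theta>0$. Indeed, for $v\in\bR^{n+1}$, let $\|v\|$ be the infimum of $\int(y\wedge y^2)\,d|\mu|$ over finitely supported signed measures on $(0,\infty)$ with moment vector $v$. This is a finite seminorm. If it were not identically zero, the Hahn-Banach theorem would give a nonzero polynomial bounded in modulus by $y\wedge y^2$ on $(0,\infty)$, which is impossible. We take for $\mu_1,\mu_2$ the positive and negative parts of a suitable $\mu$.

The stationary variables decompose into independent terms as
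$$
Z_1=1-\xi+\zeta_0+\zeta_1,\qquad Z_2=\eps(1-\xi)+\zeta_2 .
$$
Here $\xi$ is standard exponential, $\zeta_0$ is centered with variance $1/16$, and $\zeta_i$ comes from $\mu_i$ for $i=1,2$. Splitting the jumps at size $1$ gives $\bE|\zeta_i|\leq\sqrt\theta+2\theta$, which we make smaller than $\eps^2$. Then $\bP(|\zeta_0+\zeta_1|\leq\frac12)\geq\frac13$, so $Z_1$ has density at least $c$ on $[0,\frac12]$. The density of $Z_2$ is at most $1/\eps$.

Let $\psi(z)=\phi(-z)$. As $\ell(u)\geq u^2/4$ on $[0,1]$, we have $\Lambda_1(p)\geq p^2/32$ on $\Pi$. Hence $f_1(p;z)\leq4-p^2/64$ for $z\in[0,\frac12]$. If $\Gamma_1(\phi)\geq0$, it follows that
$$
0\leq\Gamma_1^*+4-c\int_0^{1/2}\psi^2\,dz,
$$
and $\int_0^{1/2}\psi^2\,dz\leq C$ by Lemma \ref{tail}. In the second market, $Z_2>2\eps$ implies $Z_2\leq2\zeta_2$. By the Cauchy-Schwarz inequality,
$$
\Gamma_2(\phi)\leq\bE[Z_2^+\psi(Z_2)]\leq2\int_0^{2\eps}\psi\,dz+\frac{2\,\bE|\zeta_2|}\eps\leq C\sqrt\eps .
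$$
On the other hand $H_2(1/\eps)\geq c$, so $\Gamma_2^*\geq c$ by Lemma \ref{size}. It suffices to take $\eps$ small. \qed

\subsection*{Proof of Theorem \ref{pareto}}
In this proof constants may depend on the market and on the auxiliary exponents, but not on $n$ or on the policy. We rescale the price so that $\bar p=2$. The law of $Z$ does not depend on $b$, so we take $b=\int y\,\nu(dy)$, which exceeds $\Lambda'(2)$. By Lemma \ref{density}, the density of $Z$ lies between two positive constants on a neighbourhood of $[0,\Lambda'(2)]$.

Given an $n$-point policy with $\wt\Pi=[0,a]$, put $\zeta(p)=\wt\Lambda'(p)$ for $p<a$ and $\zeta(p)=+\infty$ for $p\geq a$. Then
$$
f^*(z)-f(\wt p(z);z)=\int_0^2(z-\Lambda'(p))\bigl(\mathbf 1_{\{z>\Lambda'(p)\}}-\mathbf 1_{\{z>\zeta(p)\}}\bigr)\,dp,
$$
with a nonnegative integrand. Integrating in $z$, we obtain
\begin{equation}\label{L2}
c\int_0^2\bigl(1\wedge|\Lambda'-\zeta|^2\bigr)\,dp\leq\Gamma^*-\Gamma(\phi)\leq C\int_0^2|\Lambda'-\zeta|^2\,dp .
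\end{equation}
The first inequality always holds, and the second holds if $a=2$ and $\wt\Lambda'\leq\Lambda'$ on $[0,2]$.

\medskip\noindent\emph{Upper bound.}
With $t=1/y$ we have $\Lambda'(p)=p\int(t+p)^{-1}\mu(dt)$, where $\mu(dt)=c_0t^{\alpha-2}dt$ on $(0,1/y_0]$. We use Ganelius' lemma \cite[Theorem 4.2]{TOS}, rescaled to $[0,L]$ with $L=\max(2,1/y_0)$. It states that for $r>0$ and large $n$ there are $a_1,\dots,a_n>0$ such that
\begin{equation}\label{gan}
\max_{0\leq x\leq L}x^r|\cB(x)|\leq Ce^{-\pi\sqrt{rn}},\qquad\cB(x)=\prod_{i}\frac{x-a_i}{x+a_i}.
\end{equation}
Let $\Omega(t)=\prod_i(t+a_i)$, let $\sum_ic_i\delta_{t_i}$ be the $n$-point Gauss rule of the measure $\mu/\Omega^2$, and set $\wt\mu=\sum_ic_i\Omega(t_i)^2\delta_{t_i}$. We take $\wt\sigma=0$, $\wt\Pi=\Pi$ and $\wt\nu=\sum_it_i\,\wt\mu(\{t_i\})\,\delta_{1/t_i}$, so that $\wt\Lambda'(p)=p\int(t+p)^{-1}\wt\mu(dt)$.

For $p>0$, the derivative of order $2n$ of $\Omega(t)^2/(t+p)$ is nonnegative on $t\geq0$. The Gauss error formula therefore gives $\wt\Lambda'\leq\Lambda'$. The function $(1-\cB(p)^2\cB(t)^2)/(t+p)$ is a polynomial in $t$ of degree less than $2n$ divided by $\Omega(t)^2$. So it has the same integral under $\mu$ and $\wt\mu$. Consequently
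$$
0\leq\Lambda'(p)-\wt\Lambda'(p)\leq p\,\cB(p)^2\int\frac{\cB(t)^2}{t+p}\,\mu(dt)\leq Ce^{-4\pi\sqrt{rn}}\,p^{1-2r}\int_0^\infty\frac{t^{\alpha-2-2r}}{t+p}\,dt .
$$
Take $r$ slightly below $(\alpha-\frac12)/4$. Since $2<\alpha<7/2$, we have $-1<\alpha-2-2r<0$. The right side then equals $Ce^{-4\pi\sqrt{rn}}p^{\alpha-1-4r}$, which is square integrable on $[0,2]$. By \eqref{L2}, $\Delta_n\leq Ce^{-8\pi\sqrt{rn}}$. Now let $r$ increase to $(\alpha-\frac12)/4$.

\medskip\noindent\emph{Lower bound.}
Take any $n$-point policy. If $\zeta(1)>\Lambda'(2)+1$, then \eqref{L2} and monotonicity give a loss of at least $c$. Otherwise $a>1$, and $D=\Lambda'-\wt\Lambda'$ is bounded by $\Lambda'(2)+1$ in modulus on $[0,1]$. So the loss is at least $c\|D\|_{L^2(0,1)}^2$. Write
$$
D(p)=\int\frac p{1+py}\,(\mathsf m-\wt{\mathsf m})(dy),\qquad\mathsf m=y^2\nu,\qquad\wt{\mathsf m}=\wt\sigma^2\delta_0+y^2\wt\nu .
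$$
The measure $\wt{\mathsf m}$ has at most $n+1$ atoms $y_i$, all larger than $-1$. The function $u(y)=(1+y)^{-1/2}$ maps $\mathbb C\setminus(-\infty,-1]$ to the right half-plane. Let $\cB$ now be the product in \eqref{gan} with $a_i=u(y_i)$. Fix $\gamma>3$ and put
$$
\Psi(y)=\Bigl(\frac{u(y)}{1+u(y)}\Bigr)^\gamma\cB(u(y))^2 .
$$
This function is analytic in the slit plane, vanishes at the points $y_i$, and satisfies $|\Psi(y)|\leq1\wedge|1+y|^{-\gamma/2}$. Cauchy's formula around the slit gives $\Psi(y)=\int_1^\infty\vartheta(x)(x+y)^{-1}dx$ with $|\vartheta(x)|\leq Cx^{-\gamma/2}$. Substituting $x=1/p$,
$$
\Psi(y)=\int_0^1\frac{p\,g(p)}{1+py}\,dp,\qquad|g(p)|\leq Cp^{\gamma/2-2}.
$$
Since $\gamma>3$, we have $\|g\|_{L^2(0,1)}\leq C$. With $\theta=\alpha+\gamma/2-2$ and $u_0=u(y_0)$, where $y_0$ is the threshold in \eqref{par}, it follows that
$$
C\|D\|_{L^2(0,1)}\geq\int\Psi\,d\mathsf m\geq c\int_0^{u_0}u^{2\theta-1}\cB(u)^2\,du .
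$$
Each factor of $\cB$ has modulus at most $1$ on $(0,\infty)$ and satisfies $\int_0^\infty\log\bigl|\frac{u-a_i}{u+a_i}\bigr|\frac{du}u=-\frac{\pi^2}2$. Put $u=u_0e^{-x}$ and apply Jensen's inequality on $0\leq x\leq x_0$. This gives
$$
\|D\|_{L^2(0,1)}\geq c\,x_0\exp\Bigl(-\theta x_0-\frac{\pi^2(n+1)}{x_0}\Bigr).
$$
The choice $x_0=\pi\sqrt{(n+1)/\theta}$ yields $\Delta_n\geq c\,e^{-4\pi\sqrt{\theta(n+1)}}$. As $\gamma$ decreases to $3$, $\theta$ decreases to $\alpha-\frac12$, and the proof is complete. \qed

\end{document}
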